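\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bone}{\bm{1}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}

\title{On the interaction order of multivariate Pareto models\\ and their margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
H\"usler--Reiss distributions have only pairwise interactions, and so do all their margins. One may hope to keep this stability in richer models for extremes by allowing nonparametric potentials and tolerating interactions of some higher, fixed order in the margins. It is shown that there is a gap instead. When a variable with $n \geq 4$ neighbors is integrated out of a pairwise multivariate Pareto distribution with arbitrary regular potentials, either all its potentials are of H\"usler--Reiss type, or interactions among more than $n/4+1$ variables appear. Both the linear rate and the threshold $n=4$ are optimal. It is also shown, with no restriction on the interactions, that only H\"usler--Reiss distributions generate exponential families together with their margins. The first result rests on a characterization of the normal law which is of interest in its own right.
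\end{abstract}

\section{Introduction and main results}

The exceedances of a random vector over a high threshold are asymptotically described by multivariate Pareto distributions \citep{RT06,RSW18}. In high dimension, statistical work with these distributions requires models with a simple density. Ideally, the density remains simple when some variables are missing, latent or discarded. The subject of this paper is the extent to which this is possible.

Only distributions with a positive and continuous density are considered, and they are described on the logarithmic scale. Let $V := \{1,\dots,d\}$ and let $\bone$ be a vector of ones. We write $\bx_A$ for the subvector of $\bx$ indexed by $A \subseteq V$, and abbreviate $V \setminus \{k\}$ to $\setminus k$ in subscripts.

\begin{defin}
A random vector $\bY$ has a \emph{multivariate Pareto} distribution with \emph{exponent density} $\lambda$ if $\log \bY$ has a density proportional to $\lambda$ on $\{\bx \in \R^d : \max_k x_k > 0\}$ and zero elsewhere, where $\lambda: \R^d \to (0,\infty)$ is continuous and
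\begin{itemize}
\item[(MP1)] $\lambda(\bx + t\bone) = e^{-t}\lambda(\bx)$ for all $\bx \in \R^d$ and $t \in \R$,
\item[(MP2)] $\int_{\{x_k>0\}} \lambda(\bx)\,d\bx = 1$ for all $k \in V$.
\end{itemize}
Its \emph{margin} on a non-empty set $A \subseteq V$ is the law of $\bY_A$ given $\max_{k \in A} Y_k > 1$, which has exponent density $\lambda_A(\bx_A) := \int \lambda(\bx)\,d\bx_{V \setminus A}$.
\end{defin}

If (MP1) holds and the integrals in (MP2) are finite, then a translation of $\bx$ makes them equal to one. This translation is left implicit in the examples.

\begin{ex}[H\"usler--Reiss distribution]
\label{ex:HR}
The multivariate Pareto distributions associated with the model of \citet{HR89} are exactly those for which $\log\lambda$ is a quadratic polynomial \citep[Lemma 2]{L23}. Their margins are again H\"usler--Reiss.
\end{ex}

This family is the standard choice in extremal graphical modeling \citep{EH20,HES22}. Two of its features are that it is an exponential family \citep{HD19} and that its variables interact in pairs only. \citet{L23} proved a converse for $d \geq 3$: an exponential family of multivariate Pareto distributions whose interaction terms are products $\Theta_{ij}T_i(y_i)T_j(y_j)$, each of which may be non-zero, contains only H\"usler--Reiss distributions. The following notion does away with both the product form and the restriction to pairs.

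\begin{defin}
The \emph{order} of a function of several real variables is the smallest $r$ such that it equals almost everywhere a sum of measurable functions of at most $r$ variables each. The \emph{interaction order} of a multivariate Pareto distribution, or of a margin, is the order of its log exponent density. The distribution is \emph{pairwise} if this order is at most two.
\end{defin}

A distribution is pairwise if and only if
\begin{equation}
\label{eq:pairwise}
\lambda(\bx) \propto \exp\Big\{ -\mu^\top \bx + \sum_{i<j} \varphi_{ij}(x_i-x_j) \Big\}, \qquad \mu^\top\bone = 1,
\end{equation}
for continuous \emph{potentials} $\varphi_{ij}$, which are unique up to affine functions; see Section~\ref{sec:aux}. We put $\varphi_{ji}(z) := \varphi_{ij}(-z)$ and absorb affine potentials into $\mu$. The pairs with a non-affine potential are the edges of a connected graph $G$, which is the extremal conditional independence graph of \citet{EH20}. The set of neighbors of $k$ is denoted by $N(k)$.

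On each connected graph, \eqref{eq:pairwise} is an infinite-dimensional model. For instance, it allows any continuous edge potentials with $\varphi_{ij}(z)/|z| \to -\infty$ as $|z| \to \infty$. Pairwise interactions alone are thus far from characterizing the H\"usler--Reiss family. The margins of these models will be studied under the following condition.

\begin{defin}
A probability density $f$ on $\R$ is \emph{regular} if it is positive and absolutely continuous, $f'$ is integrable, and its characteristic function $\hat f$ is non-zero on a dense set. The distribution \eqref{eq:pairwise} is \emph{regular at the node $k$} if there are constants $\theta_j$, $j \in N(k)$, with sum $\mu_k$, such that each $\exp\{\varphi_{jk}(z) + \theta_j z\}$ is proportional to a regular density $f_j(z)$. In that case,
\begin{equation}
\label{eq:star}
\lambda(\bx) = \tilde\lambda(\bx_{\setminus k}) \prod_{j \in N(k)} f_j(x_j - x_k),
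\end{equation}
where $\log\tilde\lambda$ has order at most two.
\end{defin}

\begin{rem}
\label{rem:regular}
The following facts are verified in Section~\ref{sec:aux}.
\begin{enumerate}
\item The condition on $\hat f$ holds as soon as $\int e^{\varepsilon z} f(z)\,dz < \infty$ for some $\varepsilon \neq 0$.
\item If the potentials are concave, the distribution is regular at every node. This covers all pairwise distributions that are totally positive in the sense of \citet{REZ23}.
\item If $G$ is a tree, regularity is only a matter of smoothness. It holds at $k$ if, for each $j \in N(k)$, the density $p_j$ of $\log(Y_j/Y_k)$ given $Y_k>1$ is absolutely continuous and $\int (1+e^z)|p_j'(z)|\,dz < \infty$.
\end{enumerate}
\end{rem}

The stability of the H\"usler--Reiss family under marginalization is what permits inference with unobserved nodes \citep{AMS21,ET24}. In a general graphical model, integrating out a node can create interactions among all its neighbors \citep{CFS98}. It need not do so, however. Exact cancellations are known in statistical mechanics as star--triangle relations \citep{B82}, and they occur for positive, non-Gaussian weights depending on differences of real variables \citep{BMS07}. It is therefore conceivable that suitable potentials lead to a hierarchy of models beyond the H\"usler--Reiss family, with margins of order two, three, and so on, regardless of the graph. The main result excludes this.

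\begin{thm}
\label{thm:gap}
Let $\bY$ have a pairwise multivariate Pareto distribution with graph $G$.
\begin{itemize}
\item[(i)] Suppose that it is regular at a node $k$ of degree $n \geq 4$. If the potentials $\varphi_{jk}$, $j \in N(k)$, are all quadratic, then the margin on $V\setminus\{k\}$ is pairwise. Otherwise, the interaction order of this margin is larger than $n/4+1$.
\item[(ii)] Suppose that it is regular at every node, and let $\Delta$ be the maximal degree of $G$. Then either $\bY$ is H\"usler--Reiss distributed, or one of its margins has interaction order at least $\Delta/4+1$.
\end{itemize}
\end{thm}

The theorem concerns a single distribution, and the potentials on different edges are unrelated. In (i), one non-quadratic potential out of $n$ is enough to make the order jump. In particular, if all degrees are at least four, a regular pairwise distribution whose $(d-1)$-dimensional margins are pairwise must be H\"usler--Reiss.

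The margin in (i) has order at most $n$, so the bound is optimal up to a constant factor. Neither of the two hypotheses can be removed from the dichotomy.

\begin{ex}[Three neighbors]
\label{ex:sech}
Let $\lambda(\bx) \propto e^{-(x_1+x_2+x_3)/3} \prod_{j=1}^3 \sech(x_j-x_4)$. The potentials are concave and not quadratic. The substitution $s = e^t$ and partial fractions give
\[
\int_\R \prod_{j=1}^3 \sech(x_j-t)\,dt = \frac{\pi}{2} \prod_{1 \leq i<j \leq 3} \sech\Big(\frac{x_i-x_j}{2}\Big),
\]
so every margin is pairwise.
\end{ex}

\begin{ex}[An irregular node]
Let $f$ be the density of the sum of a standard normal variable and an independent uniform variable on $[0,2\pi]$, so that $\hat f$ vanishes at the non-zero integers. For a H\"usler--Reiss exponent density $\lambda^{\rm HR}$ on $\R^{d-1}$, let
\[
\lambda(\bx) \propto \lambda^{\rm HR}(\bx_{\setminus d})\, f(x_1-x_d) \prod_{j=2}^{d-1} \big\{ 2+\cos\big(2^j(x_j-x_d)\big) \big\}.
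\]
The node $d$ has degree $d-1$. Yet integrating it out returns $\lambda^{\rm HR}$, since no non-empty signed sum of distinct powers of two is zero.
\end{ex}

The second result concerns the other feature of the H\"usler--Reiss family, and assumes neither pairwise interactions nor regularity. Suppose that the data have unknown marginal scales and an unknown common tail index. The limiting densities of the log-exceedances are then proportional to
\begin{equation}
\label{eq:family}
\lambda(\alpha\bx+\beta)\,1\{\max\nolimits_k x_k>0\}, \qquad \alpha>0,\ \beta \in \R^d.
\end{equation}
Say that $\lambda$ \emph{generates an exponential family} if these densities all belong to one exponential family with a finite-dimensional sufficient statistic. The same definition applies to the margins $\lambda_A$. H\"usler--Reiss densities have this property \citep{HD19}, and so does \eqref{eq:pairwise} with polynomial potentials. Once more, the margins tell them apart.

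\begin{thm}
\label{thm:exp}
Let $\bY$ be multivariate Pareto in dimension $d \geq 3$. If $\lambda$ and each $\lambda_{\setminus k}$, $k \in V$, generate exponential families, then $\bY$ is H\"usler--Reiss distributed.
\end{thm}

The potential $\varphi_{12}(z) = -z^4$ shows that this fails for $d=2$.

The two theorems are derived from the next two lemmas, respectively. These do not involve extremes and may be useful elsewhere. All proofs are in Section~\ref{sec:proofs}.

\begin{lemm}
\label{lemm:normal}
Let $n \geq 4$, let $f_1,\dots,f_n$ be regular densities and let
\[
F(\bx) := \int_\R \prod_{j=1}^n f_j(x_j-t)\,dt, \qquad \bx \in \R^n.
\]
If the order of $\log F$ is at most $n/4+1$, then $f_1,\dots,f_n$ are normal densities.
\end{lemm}

\begin{lemm}
\label{lemm:poly}
Let $P$ be a real polynomial on $\R \times \R^q$ such that $\int e^{-P(t,\bx)}\,dt = 1$ for almost every $\bx$. Then $P(t,\bx) = p(t-a(\bx))$ for some polynomials $p$ and $a$.
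\end{lemm}

\begin{rem}
\hfill
\begin{enumerate}
\item Lemma~\ref{lemm:normal} applies directly to the common construction from independent generators \citep{RSW18,HD19}, in which $\lambda(\bx) \propto \int e^{-t}\prod_{j=1}^d p_j(x_j-t)\,dt$. If $d \geq 4$ and the densities $f_j(z) \propto e^{z/d}p_j(z)$ are regular, such a model is either H\"usler--Reiss or of interaction order larger than $d/4+1$.

\item The function $F(x_1,\dots,x_{n-1},0)$ is the density of the differences $Z_j-Z_n$ of independent variables $Z_j \sim f_j$. The closest classical result is the Kagan--Linnik--Rao theorem, which characterizes normality by a constant regression of the sample mean on these differences \citep{KLR73}. The passage from such a regression identity to Cauchy's equation is borrowed from there. The last step of the proof uses the theorem of \citet{M39}, a similar gap result for polynomial cumulant generating functions. The linear algebra of Section~\ref{sec:ode} is related to the Lefschetz properties studied by \citet{BSV24}, although their results are not used.

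\item The best constant in place of $1/4$ is not determined here. Nor is it determined whether, on large graphs of bounded degree, non-quadratic potentials force margins of unbounded order when many nodes are removed.
\end{enumerate}
\end{rem}

\section{Proofs}
\label{sec:proofs}

The following standard fact is used throughout. If a continuous function $\psi$ has order at most $r$, its mixed differences in $r+1$ distinct variables vanish almost everywhere, hence everywhere. By M\"obius inversion,
\begin{equation}
\label{eq:mobius}
\psi(\bx) = \sum_{|S| \leq r} \psi_S(\bx_S), \qquad \psi_S(\bx_S) := \sum_{T \subseteq S} (-1)^{|S \setminus T|}\psi(\bx_T,\bm{0}),
\end{equation}
for every $\bx$. In particular, the terms $\psi_S$ are as smooth as $\psi$.

\subsection{Proof of Lemma \ref{lemm:normal}}

Let $Z_1,\dots,Z_n$ be independent with densities $f_1,\dots,f_n$. Define the scores $u_j := f_j'/f_j$, which are locally integrable and not almost everywhere constant. Each $f_j$ is bounded and continuous, and each $f_j'$ is integrable. Hence $F$ is positive and continuously differentiable, and it may be differentiated once under the integral sign.

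Let $\ell := \log F$ and let $r$ be its order. Note that $\ell(\bx+t\bone) = \ell(\bx)$. If $r \leq 1$, this invariance makes $\ell$ affine, which is impossible because $F(\cdot,0)$ is a probability density on $\R^{n-1}$. Therefore
\begin{equation}
\label{eq:n}
r \geq 2, \qquad n \geq 4r-4 \geq 2r.
\end{equation}
We shall encode the interactions of order exactly $r$ in a multilinear form and show that it vanishes on a large set of arguments. This will be compatible with translation invariance only if more than $r$ of the densities are normal, or more than $r$ are log-gamma with a common scale. These two cases are then treated directly.

\subsubsection{The interactions of top order define a translation invariant form}

A \emph{test vector} is a tuple $w = (w_1,\dots,w_n)$ of smooth, compactly supported real functions on $\R$, each with integral zero. Its \emph{support} is the index set $\{j : w_j \neq 0\}$. The componentwise derivative $Dw$ is a test vector with the same support. Test vectors are called \emph{disjoint} if their supports are pairwise disjoint. For disjoint $w^1,\dots,w^r$, let
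\[
L(w^1,\dots,w^r) := \sum_{j_1,\dots,j_r} \int_{\R^r} \ell(\bx) \prod_{a=1}^r w^a_{j_a}(x_{j_a})\,dx_{j_1}\cdots dx_{j_r},
\]
where $j_a$ ranges over the support of $w^a$. In the decomposition \eqref{eq:mobius} of $\ell$, only the term with $S = \{j_1,\dots,j_r\}$ contributes to the integral, which thus does not depend on the remaining coordinates.

The form $L$ is symmetric and linear in each argument. It is not identically zero. Otherwise, letting the test functions approach differences of point masses would give $\ell_S = 0$ whenever $|S|=r$, contrary to the definition of $r$. Finally, $L$ is unchanged when all test functions are translated by the same amount. Differentiating with respect to that amount,
\begin{equation}
\label{eq:invariance}
\sum_{a=1}^r L(w^1,\dots,Dw^a,\dots,w^r) = 0.
\end{equation}

Now let
\[
U(w) := \sum_{j=1}^n \int u_j(z)w_j(z)\,dz,
\]
and call $w$ \emph{balanced} if $U(w)=0$. Since the scores are not constant, every single index supports a test vector $v$ with $U(v)=1$. Identifying $w_j$ with a test vector supported on $\{j\}$, a balanced $w$ can be written as $\sum_j (w_j - U(w_j)v)$, with $v$ chosen on one index in the support of $w$. Hence every balanced vector is a sum of balanced vectors, each supported on at most two indices of its support.

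\subsubsection{The form vanishes if all its arguments but one are balanced}

\begin{lemm}
\label{lemm:vanish}
If $w^1,\dots,w^r$ are disjoint and $w^1,\dots,w^{r-1}$ are balanced, then $L(w^1,\dots,w^r)=0$.
\end{lemm}

\begin{proof}
By multilinearity and relabeling, and since $n \geq 2r$, we may assume that $w^r$ is supported on $\{1\}$ and that $w^1,\dots,w^{r-1}$ are supported within disjoint pairs $I_1,\dots,I_{r-1} \subseteq \{2,\dots,n-1\}$. The index $n$ is kept free.

Let $\Gamma := \partial_1\ell(\bZ)$. Two properties of this variable are needed. First, $\E|\Gamma| \leq \int|f_1'|$ and
\begin{equation}
\label{eq:regression}
\E[\Gamma h(\bZ)] = \E[u_1(Z_1)h(\bZ)]
\end{equation}
for every bounded measurable $h$ that is invariant under translations along $\bone$. Indeed, upon writing $\bZ = \bx - t\bone$ with $x_n=0$, both sides equal $\int h\,\partial_1F\,dx_1\cdots dx_{n-1}$.

Second, let $K_1,\dots,K_r$ be bounded, centered functions of disjoint groups of the variables $Z_2,\dots,Z_n$, and let $g$ be bounded. Then
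\begin{equation}
\label{eq:orth}
\E[\Gamma g(Z_1)K_1\cdots K_r] = 0.
\end{equation}
To see this, for $T \subseteq \{1,\dots,r\}$ let $\Gamma^T$ be obtained from $\Gamma$ by replacing the groups indexed by $T$ with independent copies. By \eqref{eq:mobius}, $\partial_1\ell$ is a sum of functions of $x_1$ and at most $r-1$ other variables. Each of them misses one of the groups, so $\sum_T(-1)^{|T|}\Gamma^T = 0$. Multiply by $g(Z_1)K_1\cdots K_r$ and take expectations. If $a \in T$, then $K_a$ is centered and independent of all the other factors. Only the term $T=\emptyset$ remains, which proves \eqref{eq:orth}.

We now remove one of the $r$ factors. A \emph{wave} on a pair $\{j,k\}$ is a bounded, centered, complex variable $K(Z_j,Z_k)$ such that $K(z_j+t,z_k+t) = e^{\im\sigma t}K(z_j,z_k)$ for some frequency $\sigma \in \R$. Let $K_a$ be a wave on $I_a$ with frequency $\sigma_a$, for $a<r$. For $\xi \in \R$, put $\eta := -\xi-\sum_a\sigma_a$. Then \eqref{eq:regression} applies to $h(\bZ) = e^{\im\xi Z_1+\im\eta Z_n}K_1\cdots K_{r-1}$, and its right-hand side vanishes by independence because $K_1$ is centered. Using \eqref{eq:orth} with $K_r = e^{\im\eta Z_n}-\hat f_n(\eta)$ on the left-hand side, we obtain
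\[
\hat f_n(\eta)\,\E[\Gamma e^{\im\xi Z_1}K_1\cdots K_{r-1}] = 0.
\]
The expectation thus vanishes for a dense set of $\xi$, and by continuity for all $\xi$. By uniqueness of Fourier transforms,
\begin{equation}
\label{eq:waves}
\E[\Gamma g(Z_1)K_1\cdots K_{r-1}] = 0
\end{equation}
for every bounded $g$ and all waves $K_a$ on $I_a$.

Next, we show that in \eqref{eq:waves} the waves can be replaced, one after the other, by the bounded and centered variables
\[
K_a^* := \sum_{j \in I_a} w^a_j(Z_j)/f_j(Z_j).
\]
Suppose that this has been done for the indices below $a$. Write $I_a = \{j,k\}$, fix $g$ and the factors $K_b$ for $b \neq a$, and let
\[
H := \E\Big[\Gamma g(Z_1)\prod_{b \neq a}K_b \,\Big|\, Z_j,Z_k\Big].
\]
Then $H$ is integrable and $\E[HK]=0$ for every wave $K$ on $I_a$. Let $O_j := \{\hat f_j \neq 0\}$, a dense open set containing $0$. For $\alpha \in O_j$, let $\chi_j^\alpha := e^{\im\alpha Z_j}/\hat f_j(\alpha)$, and use the same notation for $k$.

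If $\alpha+\beta = \alpha'+\beta'$, then $\chi_j^\alpha\chi_k^\beta - \chi_j^{\alpha'}\chi_k^{\beta'}$ is a wave. Hence
\[
\E[H\chi_j^\alpha\chi_k^\beta] = C(\alpha+\beta), \qquad (\alpha,\beta) \in O_j \times O_k,
\]
for a function $C$ that is defined and continuous on $O_j+O_k = \R$. Moreover, \eqref{eq:orth} applies to the $r-2$ factors $K_b$ together with $\chi_j^\alpha-1$ and $\chi_k^\beta-1$. This gives
\[
C(\alpha+\beta)-C(\alpha)-C(\beta)+C(0) = 0
\]
on $O_j \times O_k$, and by continuity on $\R^2$. Thus $C(\sigma) = c_0+c_1\sigma$. Since $\E[u_j(Z_j)\chi_j^\alpha] = -\im\alpha$, uniqueness of Fourier transforms yields
\[
H = c_0+\im c_1\{u_j(Z_j)+u_k(Z_k)\} \quad \text{almost surely}.
\]
Consequently $\E[HK_a^*] = \im c_1U(w^a) = 0$, which completes the replacement.

Finally, take $g = \phi/f_1$, where $\phi$ is the compactly supported primitive of $w^r_1$. Expanding the product and integrating by parts in the first variable,
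\[
0 = \E[\Gamma g(Z_1)K_1^*\cdots K_{r-1}^*] = -L(w^1,\dots,w^r). \qedhere
\]
\end{proof}

\subsubsection{More than $r$ of the scores solve a common differential equation}
\label{sec:ode}

We claim that there are a constant $c \in \R$ and a set $J$ of at least $r+1$ indices such that, for each $j \in J$,
\begin{equation}
\label{eq:class}
U(Dw) = c\,U(w) \quad \text{for all $w$ supported on $\{j\}$}.
\end{equation}

Partition the indices into classes as follows. Indices that satisfy \eqref{eq:class} with the same $c$ form one class, and an index that satisfies it for no $c$ forms a class by itself. Suppose, for a contradiction, that every class has at most $r$ elements.

Call a test vector $e$ \emph{active} if $U(e)=0$ and $U(De)=1$. If $j$ and $k$ lie in different classes, then $U \circ D$ is not a multiple of $U$ on the vectors supported within $\{j,k\}$, so this pair supports an active vector. Given any $2r-1$ indices, list them class by class and pair the $i$th with the $(i+r)$th, for $i<r$. No pair lies within one class. Hence
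\begin{equation}
\label{eq:spare}
\text{any $2r-1$ indices support $r-1$ disjoint active vectors.}
\end{equation}

Let $(A_m)$ be the statement that $L$ vanishes whenever at least $m$ of its arguments are balanced. Lemma~\ref{lemm:vanish} is $(A_{r-1})$, whereas $(A_0)$ is false. It thus suffices to prove that $(A_m)$ implies $(A_{m-1})$ for $1 \leq m \leq r-1$.

Assume $(A_m)$, and fix disjoint vectors $v^1,\dots,v^{r-m}$, each supported on one index. All vectors below are taken disjoint from these. Let $w^1,\dots,w^{m-1}$ be disjoint and balanced, with at least one index left unused. On the vectors $v$ supported on the unused indices, the linear functional $v \mapsto L(w^1,\dots,w^{m-1},v,v^1,\dots,v^{r-m})$ vanishes on the kernel of $U$. Therefore
\begin{equation}
\label{eq:B}
L(w^1,\dots,w^{m-1},v,v^1,\dots,v^{r-m}) = B(w^1,\dots,w^{m-1})\,U(v)
\end{equation}
for a unique number $B(w^1,\dots,w^{m-1})$. The function $B$ is symmetric, and it is linear in each argument as long as one common index stays unused.

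Apply \eqref{eq:invariance} to $w^1,\dots,w^m,v^1,\dots,v^{r-m}$, where $w^1,\dots,w^m$ are disjoint, non-zero and balanced. The terms in which some $v^b$ is differentiated vanish by $(A_m)$. Hence
\begin{equation}
\label{eq:relation}
\sum_{a=1}^m U(Dw^a)\,B\big((w^b)_{b \neq a}\big) = 0.
\end{equation}

We show the following by induction on $s$. If exactly $s$ of the disjoint balanced vectors $w^1,\dots,w^{m-1}$ satisfy $U(Dw^a) \neq 0$, and the unused indices support $s+1$ disjoint active vectors, then $B(w^1,\dots,w^{m-1})=0$.

We may assume that all $w^a$ are non-zero and, after rescaling and reordering, that $w^1,\dots,w^s$ are active. Let $e$ be one of the $s+1$ spare active vectors. For $a \leq s$, the vector $w^a-e$ is balanced and satisfies $U(D(w^a-e))=0$. If it is substituted for $w^a$, then $s$ spare vectors remain, so $B$ vanishes by the induction hypothesis. In other words, substituting $e$ for $w^a$ does not change $B$. Equation \eqref{eq:relation} with $w^m=e$ now reads
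\[
(s+1)\,B(w^1,\dots,w^{m-1}) = 0.
\]
For $s=0$ no substitution is needed, so the same argument starts the induction.

Now let each of $w^1,\dots,w^{m-1}$ be supported on at most two indices. Together with $v^1,\dots,v^{r-m}$, they use at most $2(m-1)+r-m \leq 2r-3$ indices. By \eqref{eq:n}, at least $2r-1$ indices are unused. By \eqref{eq:spare}, these support $r-1 \geq m \geq s+1$ disjoint active vectors. So both sides of \eqref{eq:B} vanish, and $(A_{m-1})$ follows by multilinearity. This contradiction proves the claim.

\subsubsection{All the densities must be normal}

For $j \in J$, \eqref{eq:class} says that the distribution $u_j'+cu_j$ annihilates all test functions with integral zero. It is therefore constant. Solving this equation gives, up to additive constants,
\[
\log f_j(z) =
\begin{cases}
\alpha_jz-b_je^{-cz}, & c \neq 0,\\
\alpha_jz-b_jz^2/2, & c=0,
\end{cases}
\]
where $b_j>0$ by integrability. These are the two one-parameter exponential location families \citep{F62}. Let $\alpha := \sum_{j \in J}\alpha_j$ and $b := \sum_{j \in J}b_j$. Fix the coordinates outside $J$ and put $q(t) := \prod_{j \notin J}f_j(x_j-t)$.

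Suppose first that $c \neq 0$. Up to functions of single variables, $\ell(\bx)$ equals $\log M(s)$, where
\[
s := \sum_{j \in J}b_je^{-cx_j}, \qquad M(s) := \int \exp\{-se^{ct}-\alpha t\}\,q(t)\,dt.
\]
The Laplace transform $M$ is finite and smooth on $(0,\infty)$. Differentiating with respect to $r+1$ distinct variables in $J$ shows that $(\log M)^{(r+1)}=0$, so $\log M$ is a polynomial. By dominated convergence, $\log M(s) \to -\infty$ as $s \to \infty$. On the other hand, restricting the integral to a compact interval on which $e^{ct} \leq \varepsilon$ gives $M(s) \geq C_\varepsilon e^{-\varepsilon s}$ for every $\varepsilon>0$. Hence $\log M(s) = o(s)$. No polynomial has both properties.

Therefore $c=0$, and the densities $f_j$, $j \in J$, are normal. Up to functions of single variables, $\ell(\bx)$ now equals $\log M(s)$, where
\[
s := \sum_{j \in J}b_jx_j, \qquad M(s) := \int \exp\{st-\alpha t-bt^2/2\}\,q(t)\,dt.
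\]
As before, $\log M$ is a polynomial, this time on $\R$. By analytic continuation, the density proportional to $e^{-\alpha t-bt^2/2}q(t)$ has a characteristic function which is the exponential of a polynomial. The theorem of \citet{M39} states that such a polynomial has degree at most two. This density is thus normal, and $\log q$ is a polynomial of degree at most two.

This holds for all values of the fixed coordinates. Writing $\delta_h$ for the difference operator with step $h$, it follows that $\sum_{j \notin J}(\delta_h^3\log f_j)(x_j)=0$ identically. Each summand is then constant, so $\delta_h^4\log f_j=0$ for all $h$. Being continuous, $\log f_j$ is a polynomial of degree at most three. Integrability forces its degree to be two. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gap}}

\subsubsection{A margin of low order forces quadratic potentials at the removed node}

By \eqref{eq:star}, $\log\lambda_{\setminus k} = \log\tilde\lambda+\log F$, with $F$ as in Lemma~\ref{lemm:normal}. Suppose that the margin has order at most $n/4+1$. Since $n/4+1 \geq 2$, so does $\log F$. The densities $f_j$ are then normal, that is, the potentials at $k$ are quadratic.

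Conversely, if these potentials are quadratic, each $f_j$ is normal with some precision $b_j>0$. With $b := \sum_jb_j$, Gaussian integration gives
\begin{equation}
\label{eq:fill}
\log F(\bx) = -\sum_{\substack{i,j \in N(k)\\ i<j}} \frac{b_ib_j}{2b}(x_i-x_j)^2 + \text{an affine function},
\end{equation}
and the margin is pairwise. This proves (i).

\subsubsection{Quadratic potentials propagate through the graph}

For $\Delta \leq 4$, (ii) is trivial because $\bY$ itself has order two. Let $n := \Delta-1 \geq 4$. An integer smaller than $\Delta/4+1$ is at most $n/4+1$. It is therefore enough to prove the following, which we do by induction on the dimension. If a pairwise distribution is regular at every node, has a node $k$ of degree at least $n+1$, and has only margins of order at most $n/4+1$, then all its potentials are quadratic.

By (i), the potentials at $k$ are quadratic. By \eqref{eq:fill}, the margin on $V\setminus\{k\}$ is pairwise. Its potentials are the original ones, with a strictly concave quadratic added for each pair in $N(k)$. For such a pair, the exponential of the new potential is a Gaussian function multiplied by either a constant or a regular density. After multiplication by $e^{\theta z}$, for any $\theta$, it is proportional to a regular density. Hence $N(k)$ is a clique in the graph of the margin. The margin is also regular at every node: within $N(k)$, the edges of this clique can absorb any linear term, and at the other nodes nothing has changed.

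If $N(k) = V\setminus\{k\}$, every node of the margin has degree at least $n$, and (i) applies to each of them. Otherwise, since $G$ is connected, some node in $N(k)$ has a neighbor outside $N(k)\cup\{k\}$. Its degree in the margin is at least $n+1$, and the induction hypothesis applies. In both cases the potentials of the margin are quadratic, and so are the original ones. \hfill$\square$

\subsection{Proof of Lemma \ref{lemm:poly}}

Write $P(t,\bx) = \sum_{i=0}^m c_i(\bx)t^i$ with $c_m \not\equiv 0$. Integrability forces $m \geq 2$ to be even and $c_m \geq 0$. On the open set $\{c_m>0\}$ the integral of $e^{-P}$ is continuous in $\bx$, and so equals one. Fix $\bx_0$ in this set and $\bm{v} \in \R^q$, and let $P_\rho(t) := P(t,\bx_0+\rho\bm{v})$. For all large $\rho$, the leading coefficient of $P_\rho$ is bounded away from zero and $\int e^{-P_\rho}=1$. Only such $\rho$ are considered, and the constants below do not depend on $\rho$.

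We first bound $M(\rho) := \min_tP_\rho(t)$ from below. The coefficients and the critical points of $P_\rho$ grow at most polynomially in $\rho$. Hence, for some $\kappa$, we have $P_\rho \leq M(\rho)+1$ on an interval of length $\rho^{-\kappa}$. This gives $M(\rho) \geq -1-\kappa\log\rho$. By the Tarski--Seidenberg theorem, $M$ is a semialgebraic function. Such a function is either eventually zero or asymptotic to a non-zero multiple of a power of $\rho$ \citep[Appendix A.2]{H83}. Consequently $M(\rho) \geq -C$ for some $C>0$.

For $s \geq C$, every point of $\{P_\rho \leq s\} = \{|P_\rho| \leq s\}$ lies within distance $(s/c_m)^{1/m}$ of a complex root of $P_\rho$. This set thus has measure at most $C's^{1/m}$. We can therefore fix $s \geq C$ such that $\int_{\{P_\rho>s\}}e^{-P_\rho} \leq 1/2$ for all $\rho$. Since $e^{-P_\rho} \leq e^C$, the set $\{P_\rho \leq s\}$ then has measure at least $e^{-C}/2$. It is a union of at most $m$ intervals, so it contains an interval $[t_\rho,t_\rho+\delta]$ with $\delta := e^{-C}/(2m)$. All norms on polynomials of degree at most $m$ are equivalent, so the coefficients of $P_\rho(t_\rho+\cdot)$ are bounded.

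In particular, the polynomial $c_m(\bx_0+\rho\bm{v})$ is bounded as $\rho \to \infty$, hence constant in $\rho$. As $\bm{v}$ is arbitrary, $c_m$ is constant, and $a := -c_{m-1}/(mc_m)$ is a polynomial. Now $P(\cdot+a(\bx),\bx)$ is the unique translate of $P(\cdot,\bx)$ with no term of degree $m-1$. For $\bx = \bx_0+\rho\bm{v}$, it is obtained from $P_\rho(t_\rho+\cdot)$ by a bounded translation. Its coefficients are thus polynomials in $\bx$ that are bounded along every ray from $\bx_0$. They are constant, which is the assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}

\subsubsection{The log-densities must be polynomials}

Let $A$ be $V$ or $V\setminus\{k\}$. The function $\lambda_A$ is locally integrable and locally bounded away from zero, so $\psi := \log\lambda_A$ is locally integrable. Let $\mathcal{E}$ be the linear span of the constants and the functions $\psi(\alpha\,\cdot+\beta)$ on $\R^A$, modulo null sets. It is invariant under translations and dilations.

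By the assumption on \eqref{eq:family}, the restrictions of the elements of $\mathcal{E}$ to $\{\max_jx_j>0\}$ form a finite-dimensional space. For $m=0,1,\dots$, let $\mathcal{E}_m$ consist of the elements that vanish on $\{\max_jx_j>-m\}$. These subspaces decrease, and by translation invariance they have the same finite codimension. They are therefore all equal to their intersection, which is $\{0\}$. So $\mathcal{E}$ is finite-dimensional.

Being finite-dimensional and translation invariant, $\mathcal{E}$ is stable under the distributional derivatives $\partial_j$. Dilation by two conjugates $\partial_j$ to $2\partial_j$ on $\mathcal{E}$. The finite spectrum of $\partial_j$ is thus invariant under doubling, so $\partial_j$ is nilpotent. Hence $\psi$ equals a polynomial almost everywhere.

\subsubsection{The polynomials must be quadratic}

Let $P := -\log\lambda$. Lemma~\ref{lemm:poly}, applied to the polynomial $P+\log\lambda_{\setminus k}$, shows that for every $k$,
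\begin{equation}
\label{eq:additive}
\partial_kP(\bx) = p_k'\big(x_k-a_k(\bx_{\setminus k})\big),
\end{equation}
where $a_k$ is a polynomial and $p_k$ is a polynomial of degree $m_k \geq 2$. Each variable thus follows an additive noise model given the others. As in the identifiability arguments for such models \citep{HJMPS09}, we compare two of these representations.

Fix $k$. By (MP1), $\sum_j\partial_jP=1$. Since $\partial_k^2P \not\equiv 0$, there is some $j \neq k$ with $\partial_j\partial_kP \not\equiv 0$. Fix the other $d-2 \geq 1$ coordinates so that $\partial_j\partial_kP$ is a non-zero polynomial in $(s,t) := (x_k,x_j)$ and $e^{-P}$ is integrable in $(s,t)$. Almost every choice has both properties. By \eqref{eq:additive},
\begin{equation}
\label{eq:cross}
p_k''(s-a_k(t))\,a_k'(t) = p_j''(t-a_j(s))\,a_j'(s) \not\equiv 0.
\end{equation}
Comparing the degrees in $t$ and in $s$ gives
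\[
(m_k-1)\deg a_k = m_j-1, \qquad (m_j-1)\deg a_j = m_k-1,
\]
so $a_k(t)$ and $a_j(s)$ have degree one.

If $m_k>2$, the polynomial \eqref{eq:cross} is not constant, so the level lines of $s-a_k(t)$ and of $t-a_j(s)$ are parallel. By \eqref{eq:additive}, the gradient of $P$ in $(s,t)$ is constant along each of these lines. Then $P$ is affine along each of them, which contradicts integrability. Hence $m_k=2$, and $\partial_k^2P$ is constant for every $k$.

Suppose that $\deg P \geq 3$. The homogeneous part of $P$ of top degree is then affine in each variable, so it takes a negative value. By (MP1) it is invariant under translations along $\bone$, so it is negative on an open cone within $(0,\infty)^d$. The integral of $e^{-P}$ over that cone is infinite, contradicting (MP2). Thus $P$ is quadratic, and $\bY$ is H\"usler--Reiss distributed by Example~\ref{ex:HR}. \hfill$\square$

\subsection{Proofs of the representation \eqref{eq:pairwise} and of Remark \ref{rem:regular}}
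\label{sec:aux}

Let $\psi := \log\lambda$ have order at most two. For $i \neq j$, the distribution $\partial_i\partial_j\psi$ depends only on $(x_i,x_j)$, and by (MP1) it is annihilated by $\partial_i+\partial_j$. It therefore equals $-\varphi_{ij}''(x_i-x_j)$ for a distribution $\varphi_{ij}$ on $\R$, unique up to an affine function. The remainder $\psi-\sum_{i<j}\varphi_{ij}(x_i-x_j)$ has vanishing mixed second derivatives and has derivative $-1$ along $\bone$. All its second derivatives thus vanish, which gives \eqref{eq:pairwise}.

For continuity, note that in the notation of \eqref{eq:mobius},
\[
\varphi_{ij}(x_i-x_j) = \psi_{\{i,j\}}(x_i,x_j)+g(x_i)+h(x_j)
\]
for some distributions $g$ and $h$. Integrating against a test function in one of the two variables shows that $g$ and $h$ are continuous, and then so is $\varphi_{ij}$. If $G$ were disconnected, translating the coordinates of one component by $t$ would multiply $\lambda$ by an exponential function of $t$. This contradicts (MP2) for $k$ outside that component.

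We turn to Remark~\ref{rem:regular}. Under the condition in part 1, $\hat f$ is the continuous boundary value of a function that is analytic in a strip on one side of the real axis. If it vanished on an interval, it would vanish identically by the reflection principle.

For part 2, let $s_j^->s_j^+$ be the possibly infinite limiting slopes of the concave, non-affine function $\varphi_{jk}$ at $-\infty$ and $+\infty$. For $\theta_j \in (-s_j^-,-s_j^+)$, the function $\exp\{\varphi_{jk}(z)+\theta_jz\}$ is locally Lipschitz and unimodal, with exponentially decaying tails. It is thus proportional to a regular density. Since $\lambda_{\setminus k}$ is finite somewhere, $\exp\{\mu_kz+\sum_j\varphi_{jk}(x_j+z)\}$ is integrable in $z$ for some $\bx_{\setminus k}$. This means that $-\sum_js_j^-<\mu_k<-\sum_js_j^+$, so the $\theta_j$ can be chosen with sum $\mu_k$.

For part 3, root the tree at $k$. Then \eqref{eq:pairwise} is the product of $e^{-x_k}$ and of one function of the increment along each edge. By (MP2), the function on the edge $\{j,k\}$ is proportional to $p_j$, and $\int e^zp_j(z)\,dz=1$. With $n := |N(k)|$, the densities $f_j(z) \propto e^{z/n}p_j(z)$ satisfy \eqref{eq:star}. They are regular by the assumption on $p_j'$ and part 1. \hfill$\square$

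\begin{thebibliography}{99}

\bibitem[Asenova et~al.(2021)]{AMS21}
Asenova, S., G.~Mazo, and J.~Segers (2021).
Inference on extremal dependence in the domain of attraction of a structured H\"usler--Reiss distribution motivated by a Markov tree with latent variables.
\emph{Extremes} 24(3), 461--500.

\bibitem[Baxter(1982)]{B82}
Baxter, R.~J. (1982).
\emph{Exactly Solved Models in Statistical Mechanics}. Academic Press.

\bibitem[Bazhanov et~al.(2007)]{BMS07}
Bazhanov, V.~V., V.~V. Mangazeev, and S.~M. Sergeev (2007).
Faddeev--Volkov solution of the Yang--Baxter equation and discrete conformal symmetry.
\emph{Nuclear Phys. B} 784, 234--258.

\bibitem[Booth et~al.(2024)]{BSV24}
Booth, M.~D., P.~Singh, and A.~Vraciu (2024).
On the weak Lefschetz property for ideals generated by powers of general linear forms.
\emph{arXiv preprint arXiv:2410.22542}.

\bibitem[Castillo et~al.(1998)]{CFS98}
Castillo, E., J.~Ferr\'andiz, and P.~Sanmart\'in (1998).
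Marginalizing in undirected graph and hypergraph models.
In \emph{Uncertainty in Artificial Intelligence}. arXiv:1301.7366.

\bibitem[Engelke and Hitz(2020)]{EH20}
Engelke, S. and A.~S. Hitz (2020).
Graphical models for extremes.
\emph{J. R. Stat. Soc. Ser. B. Stat. Methodol.} 82(4), 871--932.

\bibitem[Engelke and Taeb(2024)]{ET24}
Engelke, S. and A.~Taeb (2024).
Extremal graphical modeling with latent variables via convex optimization.
\emph{arXiv preprint arXiv:2403.09604}.

\bibitem[Ferguson(1962)]{F62}
Ferguson, T.~S. (1962).
Location and scale parameters in exponential families of distributions.
\emph{Ann. Math. Statist.} 33(3), 986--1001.

\bibitem[Hentschel et~al.(2022)]{HES22}
Hentschel, M., S.~Engelke, and J.~Segers (2022).
Statistical inference for H\"usler--Reiss graphical models through matrix completions.
\emph{arXiv preprint arXiv:2210.14292}.

\bibitem[Ho and Dombry(2019)]{HD19}
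Ho, Z.~W.~O. and C.~Dombry (2019).
Simple models for multivariate regular variation and the H\"usler--Reiss Pareto distribution.
\emph{J. Multivariate Anal.} 173, 525--550.

\bibitem[H\"ormander(1983)]{H83}
H\"ormander, L. (1983).
\emph{The Analysis of Linear Partial Differential Operators II}. Springer.

\bibitem[Hoyer et~al.(2009)]{HJMPS09}
Hoyer, P.~O., D.~Janzing, J.~M. Mooij, J.~Peters, and B.~Sch\"olkopf (2009).
Nonlinear causal discovery with additive noise models.
In \emph{Advances in Neural Information Processing Systems 21}, pp.~689--696.

\bibitem[H\"usler and Reiss(1989)]{HR89}
H\"usler, J. and R.-D. Reiss (1989).
Maxima of normal random vectors: between independence and complete dependence.
\emph{Stat. Probab. Lett.} 7(4), 283--286.

\bibitem[Kagan et~al.(1973)]{KLR73}
Kagan, A.~M., Yu.~V. Linnik, and C.~R. Rao (1973).
\emph{Characterization Problems in Mathematical Statistics}. Wiley.

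\bibitem[Lalancette(2023)]{L23}
Lalancette, M. (2023).
On pairwise interaction multivariate Pareto models.
\emph{arXiv preprint arXiv:2306.12074}.

\bibitem[Marcinkiewicz(1939)]{M39}
Marcinkiewicz, J. (1939).
Sur une propri\'et\'e de la loi de Gauss.
\emph{Math. Z.} 44, 612--618.

\bibitem[Rootz\'en et~al.(2018)]{RSW18}
Rootz\'en, H., J.~Segers, and J.~L. Wadsworth (2018).
Multivariate generalized Pareto distributions: parametrizations, representations, and properties.
\emph{J. Multivariate Anal.} 165, 117--131.

\bibitem[Rootz\'en and Tajvidi(2006)]{RT06}
Rootz\'en, H. and N.~Tajvidi (2006).
Multivariate generalized Pareto distributions.
\emph{Bernoulli} 12, 917--930.

\bibitem[R\"ottger et~al.(2023)]{REZ23}
R\"ottger, F., S.~Engelke, and P.~Zwiernik (2023).
Total positivity in multivariate extremes.
\emph{Ann. Statist.} 51(3), 962--1004.

\end{thebibliography}

\end{document}
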